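# Handing Off on a Fraction of a Bit: Near-Optimal Sample–Communication Trade-offs for Contractive Workflow Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents pass control to one another, each transition is split between two parties, and learning requires communication. Li, Zhang, Zhou, Chen and Yan showed that their IC-$Q$ algorithm, which sends three real numbers per handoff, approaches an error floor at rate $t_{\rm mix}\log T/T$. We determine how samples and communication trade off in their setting: finite observation spaces, a fixed uniformly ergodic behavior policy, nearly linear networks, and a Bellman contraction with margin $\nu$. For well-conditioned features of rank $d$ and temporal-difference noise $\sigma^2$, a decentralized replay algorithm with $T$ handoffs and $B$ expected bits has squared error above the floor of order

$$\frac{\sigma^2d}{\nu^2T}+\frac{\sigma^2d\,\log(e/\nu)}{\nu B},$$

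once $T$ and $B$ pass explicit thresholds. A lower bound for all interactive protocols matches both terms up to the logarithm, which disappears when greedy choices are unique. About $\nu$ bits per handoff are therefore necessary and sufficient for the centralized rate. The main device is a *rebate*: two agents agree on a very noisy value, and the successor subtracts the noise from its own update. The threshold on $B$ depends on the smallest positive action gap, and the coding step is not computationally efficient.

## 1 Introduction

Pipelines of specialized language-model agents often cross organizational boundaries, so that nobody holds a complete trajectory. Li et al. [1] model such a pipeline as an interface-constrained semi-Markov decision process (IC-SMDP). In their IC-$Q$ algorithm, the successor answers each handoff with a value, a reward and a duration. Their main theorem states that after $T$ handoffs

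$$\mathbb E\|Q(\cdot;\theta_T)-Q^\star_{\rm lat}\|_\mu^2\le 2\alpha_Q^2+6\varepsilon_{\rm app}+O(\varepsilon_0)+O\Big(\frac{t_{\rm mix}\log T}{T}\Big).\tag{1}$$

Here $\alpha_Q$ is the interface gap, $\varepsilon_{\rm app}$ the approximation error and $\varepsilon_0$ the linearization error.

Two resources are spent in (1): handoffs and messages. A natural guess is that a sample helps only if about one bit is sent about it. This paper shows that far less suffices. With contraction margin $\nu$, the effective horizon is $1/\nu$. The number of samples needed is quadratic in that horizon, while the number of bits is nearly linear.

**Why existing results do not give this trade-off.** Three lines of work are closest.

- *Finite-sample temporal-difference (TD) analysis.* Bound (1) belongs to the line of [2–5], and its contraction condition goes back to [6]. For linear policy evaluation, [7, 8] obtain sharp statistical terms under Markovian sampling by separating martingale noise from misspecification. We use the same separation. These analyses do not charge for communication.
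- *Federated and quantized reinforcement learning.* Salgia and Chi [9] study sample–communication trade-offs in federated tabular $Q$-learning. Maity and Mitra [10] quantize TD directions sent to a server. In both, the sender sees whole transitions. At a handoff, neither party can compute a TD error alone.
- *Estimation from few bits.* One non-adaptive bit per sample suffices for order-optimal one-bit mean estimation [11, 12]. Estimating a correlation between two parties to accuracy $\epsilon$ takes order $\epsilon^{-2}$ bits [13]. These results treat a single expectation and do not exploit how errors propagate through a Bellman equation.

**Contributions.** We work in the regime of (1), under the assumptions of §4.1.

- *Decentralized algorithm.* Rebated IC-$Q$ (§3) exchanges only coded values. No observation, feature or parameter is transmitted.
- *Finite-sample convergence.* Beyond explicit thresholds, Theorem 1 replaces $\varepsilon_0$ in (1) by $\varepsilon_0^2$ and removes the factor $t_{\rm mix}\log T$. It does so with $\nu\log(e/\nu)$ bits per handoff.
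- *Matching lower bound.* Theorem 2 shows that no protocol improves the sample term by more than a constant, or the communication term by more than $O(\log(e/\nu))$, in the worst case.

## 2 Interface-Constrained Processes with a Bit Budget

### 2.1 Formal framework

We use the decision-epoch form of the IC-SMDP of [1], with $N$ pre-configured agents.

**States and choices.** At epoch $k$, the latent state $x_k$ includes the artifact, the private states and the identity of the active agent. That agent observes $o_k=\phi(x_k)$ in a finite set $\bigsqcup_i\mathcal O_i$. A fixed behavior policy draws a choice $c_k\in[N]\cup\{\mathsf{STOP}\}$ among those admissible at $o_k$. Maxima over $c$ always range over admissible choices. Put $z_k=(o_k,c_k)$.

**Transitions.** The choice produces an accumulated reward $R_k$, a discount $\Gamma_k=\gamma^{\tau_{k+1}}$ with random duration $\tau_{k+1}$, and the next state. Their joint law depends on the past only through $(x_k,c_k)$. After $\mathsf{STOP}$, we set $\Gamma_k=0$ and a new episode begins. The target is the solution of

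$$Q^\star_{\rm lat}(x_k,c_k)=\mathbb E\big[R_k+\Gamma_k\max_cQ^\star_{\rm lat}(x_{k+1},c)\mid x_k,c_k\big].\tag{2}$$

**Networks.** The parameter is $\theta=(\theta_1,\dots,\theta_N)$, and $Q(z;\theta)$ depends only on the active agent's block. The trust region $\Theta$ is a product of balls of radius $\omega$, one per agent, centered at the initialization $\theta^0$. The tangent features and tangent model are

$$g(z)=\nabla_\theta Q(z;\theta^0),\qquad f_\theta(z)=Q(z;\theta^0)+g(z)^\top(\theta-\theta^0).$$

Write $g_k=g(z_k)$ and

$$y_k(\theta)=R_k+\Gamma_k\max_cf_\theta(o_{k+1},c),\qquad \delta_k(\theta)=y_k(\theta)-f_\theta(z_k).$$

### 2.2 Communication structure

**Who holds what.** As in [1], the predecessor holds $z_k$ and the successor holds $(R_k,\Gamma_k,o_{k+1})$. Thus one can evaluate $f_\theta(z_k)$ and the other $y_k(\theta)$. An agent that stops plays both roles for that epoch.

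**Cost.** The agents share an epoch counter and a source of randomness, and the two parties to a handoff know each other's identity. The cost of a protocol is the expected number of bits sent for learning, in all directions. Transcripts are prefix-free, and the timing of messages carries no extra information.

## 3 Decentralized $Q$-Learning with Rebates

**Agreeing on noisy prices.** Two parties with nearby vectors can agree on a noisy copy of one of them, at a cost that does not depend on the dimension.

**Lemma 1.** *Let a sender hold $y\in\mathbb R^\ell$ and a receiver hold $y'\in\mathbb R^\ell$. For $s>0$ and $\epsilon\in(0,1/2]$ there is a protocol in which the sender obtains $p\sim\mathcal N(y,s^2I)$, the receiver obtains the same $p$ with probability at least $1-\epsilon$, and the cost is $O(\|y-y'\|^2/s^2+\log(1/\epsilon))$.*

This is the sampling protocol of Braverman and Rao [14]. Appendix A.1 proves this Gaussian form using the Poisson construction of [15].

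At a reference parameter $\bar\theta$, we apply the lemma to all handoffs between two agents at once. The successor supplies the targets $y_k(\bar\theta)$, and the predecessor supplies its predictions $f_{\bar\theta}(z_k)$. Both obtain *prices*

$$p_k=y_k(\bar\theta)+s\xi_k,\qquad \xi_k\text{ independent }\mathcal N(0,1).$$

If TD errors have size $\sigma$, this costs about $\sigma^2/s^2$ bits per handoff.

**Rebates.** The predecessor regresses on $p_k$, so its update contains the noise $s\xi_kg_k$. The successor knows $\xi_k$ and subtracts $s\xi_kg_k'(\theta)$ from *its own* update, where

$$g_k'(\theta)=\Gamma_k\,g(o_{k+1},c),\qquad c=\text{the first maximizer of }f_\theta(o_{k+1},\cdot).$$

This needs no message. The two terms lie in different parameter blocks, but they nearly cancel along every direction in which the Bellman recursion amplifies errors.

**Replay.** Prices are refreshed $O(\log(TV/\sigma))$ times. In between, the agents take variance-reduced steps on their local logs, as in [16, 17]. Using the quantities of §4.1 and universal constants $c_1$ (small) and $C_1$ (large), set

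$$n=\lfloor T/2\rfloor,\quad \epsilon=\frac{\sigma^2}{V^2T},\quad J=\lceil\log_2(1/\epsilon)\rceil,\quad s_j^2=\frac{2^jC_1n\sigma^2}{B},\quad \eta=\frac{c_1\nu}{G^2L},\quad M=\Big\lceil\frac{256}{\eta\nu\lambda}\Big\rceil .$$

> **Algorithm 1: Rebated IC-$Q$**
>
> Run $T$ epochs. Each agent logs its side of the last $n$, relabeled $1,\dots,n$. Set $\bar\theta=\theta^0$. For $j=J,J-1,\dots,0$, with $s=s_j$:
>
> 1. Each ordered pair of agents agrees on its prices by Lemma 1, with failure probability $\epsilon/((J+1)N^2)$. An agent that plays both roles draws $\xi_k$ itself.
> 2. Set $\vartheta_0=\bar\theta$. For $t=0,\dots,M-1$, draw a shared uniform index $I\in[n]$. Its successor sends $b_t$, an unbiased random rounding of $y_I(\vartheta_t)-y_I(\bar\theta)$ to an adjacent multiple of $\sigma/T$. Set $\vartheta_{t+1}=\Pi_\Theta(\vartheta_t+\eta H_t)$, where
> $$H_t=g_I\big(b_t-g_I^\top(\vartheta_t-\bar\theta)\big)+\frac1n\sum_kg_k\big(p_k-f_{\bar\theta}(z_k)\big)-\underbrace{\frac sn\sum_k\xi_kg_k'(\vartheta_t)}_{\textsf{rebate}}.$$
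> 3. Replace $\bar\theta$ by $M^{-1}\sum_{t<M}\vartheta_t$.
>
> Output the networks $Q(\cdot;\hat\theta)$, where $\hat\theta$ is the final $\bar\theta$.

Each summand of $H_t$ lies in one agent's block and is known to that agent. The projection is also blockwise.

## 4 Finite-Sample Convergence

### 4.1 Assumptions

- **H1** (uniform ergodicity). The chain $(x_k,c_k)$ has stationary law $\mu$. From any start, its law after $t$ steps is within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\mu$ in total variation, for an integer $t_{\rm mix}\ge1$.
- **H2** (local linearization). $\|g(z)\|\le G$, and $|Q(z;\theta)-f_\theta(z)|\le\varepsilon_0$ on $\Theta$.
- **H3** (features). $\Sigma=\mathbb E_\mu[gg^\top]$ has rank $d\ge1$ and smallest nonzero eigenvalue $\lambda$. Its range contains every $g(z)$, which is automatic if every $z$ has positive mass. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.
- **H4** (contraction). For some $\nu\in(0,1)$ and all $v$,
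$$\mathbb E_\mu\big[\Gamma_k^2\max_c(g(o_{k+1},c)^\top v)^2\big]\le(1-\nu)^2\|v\|_\Sigma^2 .$$
- **H5** (stationary point). Rewards are bounded, and $\theta^\star\in\Theta$ is stationary in the sense of [3, 5]. That is, $h=\mathbb E_\mu[g_k\delta_k(\theta^\star)]$ satisfies $h^\top(\theta-\theta^\star)\le0$ on $\Theta$.

These correspond to A1–A6 and the stationary-point hypothesis of [1]. In particular, H4 is their matrix condition A6 tested on $v$.

Put $\varepsilon_\star=\|f_{\theta^\star}-Q^\star_{\rm lat}\|_\infty$. The interface bound of [1] gives $\varepsilon_\star\le\alpha_Q+\sqrt{\varepsilon_{\rm app}}$, and hence

$$\tfrac32\varepsilon_\star^2\le2\alpha_Q^2+6\varepsilon_{\rm app}.\tag{3}$$

H1 does not require the observed process to be Markov. If it is, as A2 of [1] supposes, one may also take $x_k=o_k$ and add $\alpha_Q$ afterwards by the triangle inequality.

Choose $\sigma>0$ with $\sigma^2\ge\mathbb E_\mu\delta_k(\theta^\star)^2$, and choose $V\ge\max\{\sigma,G\omega,\sup|\delta_k(\theta^\star)|\}$. Define

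$$\kappa=\frac{G^2}\lambda\ge d,\qquad L=\log\frac{eTNV}{\sigma},\qquad \Psi=\mathbb E_\mu\big[\delta_k(\theta^\star)^2\,g_k^\top\Sigma^+g_k\big]\le\kappa\sigma^2 .$$

We call the features *well conditioned* if $\kappa=O(d)$.

Let $\Delta$ be the smallest positive value of $\max_{c'}f_{\theta^\star}(o,c')-f_{\theta^\star}(o,c)$, or $\infty$ if there is none. Finiteness of the observation space gives $\Delta>0$. Exact ties are allowed.

### 4.2 Convergence theorem

**Theorem 1 (samples and bits).** *There are universal constants $C_0,C$ with the following property. Suppose H1–H5 hold and*

$$T\ge C_0\,\frac{t_{\rm mix}\kappa dL^2}{\nu^2},\qquad C_0\Big(N^2+\frac{\kappa d}{\nu^2}\Big)L^3\le B\le T.\tag{4}$$

*Then Algorithm 1 costs at most $B$ bits, and*

$$\mathbb E\|Q(\cdot;\hat\theta)-Q^\star_{\rm lat}\|_\mu^2\le\underbrace{\tfrac32\varepsilon_\star^2+10\varepsilon_0^2}_{\textsf{interface and network}}+\underbrace{\frac{C\Psi}{\nu^2T}}_{\textsf{samples}}+\underbrace{\frac{C\Lambda\sigma^2d}{\nu B}}_{\textsf{communication}}\tag{5}$$

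*holds in each of the following cases.*

*(a) $\Lambda=\log(e/\nu)$, if $B\ge\kappa^3\sigma^2dL^2/(\nu^3\Delta^2)$.*

*(b) $\Lambda=1$, if in addition $f_{\theta^\star}(o,\cdot)$ has a unique maximizer for every $o$.*

*(c) $\Lambda=1/\nu$, with no condition on $\Delta$, if the rebate is omitted.*

**Proof outline and technical novelty.** The proof is in Appendix A and has three main steps.

(i) *Keeping the whole restoring force.* Suppose an error $v=\theta-\theta^\star$ changes the prediction by $e$ and the target by $w$. The restoring force is the average of

$$e(e-w)=\tfrac12(e-w)^2+\tfrac12(e^2-w^2).$$

The usual argument keeps only the second part, which is at least of order $\nu\|v\|_\Sigma^2$. We keep the first part too. In policy evaluation it is the Dirichlet form studied in [18, 19].

(ii) *Matching the noise to that force.* With the rebate, the price noise acts on a small error $v$ through $s\xi(e-w)$. The first part of the restoring force absorbs it without losing a factor $1/\nu$. This is the new step. The rebate is related to error feedback [20], in which a sender adds its quantization error to its next message. Here the error is never transmitted. It is applied to the sender's own parameters.

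(iii) *Paying essentially once.* The price variance halves at each stage while the previous error shrinks by a factor of eight. The leading costs and the errors both form geometric series dominated by the last stage.

### 4.3 Discussion of the bound

**Comparison with the IC-$Q$ bound.** By (3), the interface and approximation terms are no larger than in (1), and the linearization error is now squared. Take $B=\nu\log(e/\nu)\,T$, which satisfies all the thresholds for large $T$. The vanishing part of (5) is then $O(\kappa\sigma^2/(\nu^2T))$, with no mixing time and no $\log T$. Case (c) gives the same rate at one bit per handoff, whatever the gap.

**The saving does not come from long rollouts.** Let two agents alternate, starting from a random one. Each continues or stops with probability $1/2$, and its feature is the indicator of continuing. Then H4 holds with $\nu=1-\gamma$, although episodes last two epochs on average. Theorem 1 applies even though returns over $1/\nu$ steps are almost never observed.

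**What is paid.** Bound (1) concerns an online iterate and is stated for every $T$. Algorithm 1 needs the thresholds, local logs and shared randomness, and it trains the networks through their tangent models. The search in Lemma 1 is not polynomial time. The restrictive condition H4 is retained from [1].

## 5 Matching Lower Bound

Consider any interactive protocol in which each agent estimates its own values from its log, the transcript and any randomness.

**Theorem 2.** *Let $d\ge2$ be even, $\nu\in(0,1/2]$, $\sigma>0$ and $\min\{\nu T,B\}\ge d$. There is a family of three-agent instances satisfying H1–H5 with these parameters, with $\varepsilon_\star=\varepsilon_0=0$, $\kappa\le18d$, $t_{\rm mix}=O(1/\nu)$, $\Delta=\infty$ and no ties, such that every protocol of cost at most $B$ on the family has, on some member,*

$$\mathbb E\|\hat Q-Q^\star_{\rm lat}\|_\mu^2\ge c\Big(\frac{\sigma^2d}{\nu^2T}+\frac{\sigma^2d}{\nu B}\Big).\tag{6}$$

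*Here $c>0$ is universal.*

The proof, in Appendix B, is a reduction to the inequality of Hadar, Liu, Polyanskiy and Shayevitz [13].

Take any class containing this family whose members have $\varepsilon_\star=\varepsilon_0=0$, well-conditioned features, and common bounds on the other parameters, including $1/\Delta$. Beyond the thresholds of Theorem 1, its minimax risk is (6) up to a factor $O(\log(e/\nu))$. Without ties it is (6) up to a constant, and then $\Theta(\nu)$ bits per handoff are necessary and sufficient for the centralized rate.

## 6 Conclusion

Under the contraction assumption behind IC-$Q$, learning a workflow to high accuracy takes nearly a factor of the horizon fewer bits than samples. One algorithm attains both limits, up to a logarithm of the horizon when there are ties. We do not know whether that logarithm or the gap-dependent threshold can be removed, or whether an efficient code achieves the same trade-off.

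## Appendix A. Proof of Theorem 1

The symbol $\lesssim$ hides universal constants. We write $\mathbb E_n$ for the average over the log and $\|a\|_n^2=\mathbb E_na_k^2$.

The matrix $\Sigma$ is block diagonal. Projecting $\theta^\star-\theta^0$ onto its range therefore keeps $\theta^\star$ in $\Theta$, and it preserves $f_{\theta^\star}$ and H5. All iterates also stay in $\theta^0+\operatorname{range}\Sigma$. We restrict $\Theta$ to this $d$-dimensional affine space, where differences satisfy $\lambda\|v\|^2\le\|v\|_\Sigma^2$.

### A.1 Proof of Lemma 1

Let $\varphi$ and $\varphi'$ be the densities of $\mathcal N(y,s^2I)$ and $\mathcal N(y',s^2I)$. The parties share a Poisson process of points $(u,t)\in\mathbb R^\ell\times(0,\infty)$ with Lebesgue intensity. Each point carries an independent infinite string of fair bits.

The sender selects the point $(p,t^*)$ minimizing $t/\varphi(u)$. By the mapping theorem, $p$ has density $\varphi$, and $t^*/\varphi(p)$ is an independent unit exponential.

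The receiver sorts the points by $t/\varphi'(u)$. Let $K$ be the rank of the selected point in this order. Given $(p,t^*)$, the other points form a Poisson process of intensity at most Lebesgue. Hence $\mathbb E[K\mid p,t^*]\le1+t^*/\varphi'(p)$, and

$$\mathbb E[K\mid p]\le1+\varphi(p)/\varphi'(p).$$

With $r=\|y-y'\|/s$, the logarithm of this ratio has law $\mathcal N(r^2/2,r^2)$. Jensen's inequality gives $\mathbb E\log K\le\log2+r^2/2+r$.

In round $m=1,2,\dots$, the sender extends the transmitted prefix of its point's string to $2m+\lceil\log_2(1/\epsilon)\rceil$ bits. The receiver looks for a match among its first $2^m$ points, and replies with one bit saying whether it found one. It outputs the first match.

The protocol ends within $1+\log_2K$ rounds, which gives the cost. A false match has probability at most $\sum_m2^m4^{-m}\epsilon=\epsilon$. ∎

### A.2 The logged data

Define

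$$e_k(v)=g_k^\top v,\qquad u_k(v)=\Gamma_k\max_c|g(o_{k+1},c)^\top v|,$$

$$\hat h=\mathbb E_n[g_k\delta_k(\theta^\star)],\qquad U^2=(\hat h-h)^\top\Sigma^+(\hat h-h).$$

Let $\mathcal G$ be the event that, for all $v$,

$$\big|\|e(v)\|_n^2-\|v\|_\Sigma^2\big|\le\tfrac\nu4\|v\|_\Sigma^2,\qquad\|u(v)\|_n^2\le\big((1-\nu)^2+\tfrac\nu4\big)\|v\|_\Sigma^2 .$$

**Lemma 2.** *If the log is stationary and (4) holds, then $\mathbb P(\mathcal G^c)\le\epsilon$ and*

$$\mathbb EU^2\lesssim\frac{\Psi+t_{\rm mix}\min\{d\varepsilon_\star^2,\kappa\sigma^2\}}n .$$

*Proof.* Fix $v$ with $\|v\|_\Sigma=1$, and let $F_k$ be $e_k(v)^2$ or $u_k(v)^2$. Then $0\le F_k\le\kappa$ and $\mathbb EF_k\le1$.

Split the indices into residue classes modulo $m=1+t_{\rm mix}\lceil\log_2(32\kappa/\nu)\rceil\lesssim t_{\rm mix}L$. By H1, the mean $\bar F_k$ of $F_k$ given the earlier terms of its class is within $\nu/32$ of $\mathbb EF_k$. For $|t|\le1/\kappa$, the inequality $e^x\le1+x+x^2$ bounds the conditional mean of $e^{t(F_k-\bar F_k)}$ by $e^{2t^2\kappa}$. Chernoff's bound in each class, with $t=\pm\nu/(128\kappa)$, gives

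$$\mathbb P\big(|\mathbb E_nF_k-\mathbb EF_k|>\nu/16\big)\le2m\exp\big(-c\nu^2n/(m\kappa)\big).$$

Both choices of $F_k$ are $2\kappa$-Lipschitz on the unit sphere of $\|\cdot\|_\Sigma$. That sphere has a $\nu/(32\kappa)$-net of size $e^{O(dL)}$. A union bound and (4) show that all deviations are at most $\nu/16+\nu/8$, except with probability $e^{-2L}\le\epsilon$. Together with H4, this proves the first claim.

For the second, let $\beta_k=\mathbb E[\delta_k(\theta^\star)\mid x_k,c_k]$. Subtracting (2) gives $|\beta_k|\le2\varepsilon_\star$, and Jensen's inequality gives $\mathbb E\beta_k^2\le\sigma^2$. The vectors $g_k(\delta_k(\theta^\star)-\beta_k)$ are martingale differences, so they contribute $O(\Psi/n)$.

Ibragimov's inequality [21] bounds the absolute lag-$t$ correlation of any function of the stationary chain by twice the square root of the total variation bound in H1. These bounds sum to $O(t_{\rm mix})$. Apply this to each coordinate of $(\Sigma^+)^{1/2}g_k\beta_k$. The remaining contribution is at most a constant times

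$$\frac{t_{\rm mix}}n\,\mathbb E[\beta_k^2\,g_k^\top\Sigma^+g_k]\le\frac{t_{\rm mix}}n\min\{4d\varepsilon_\star^2,\kappa\sigma^2\}.\qquad∎$$

In A.3 and A.4, fix a log in $\mathcal G$. For $v=\theta-\theta^\star$, put $w_k=y_k(\theta)-y_k(\theta^\star)$, so that $|w_k|\le u_k(v)$. The identity in §4.2(i) gives

$$\mathcal D(\theta):=\mathbb E_n\big[e_k(v)(e_k(v)-w_k)\big]\ge\tfrac12\|e(v)-w\|_n^2+\tfrac\nu4\|v\|_\Sigma^2 .\tag{7}$$

We also have

$$\|\delta(\theta)-\delta(\theta')\|_n\le\|e(\theta-\theta')\|_n+\|u(\theta-\theta')\|_n\le3\|\theta-\theta'\|_\Sigma .\tag{8}$$

### A.3 The price noise

Define

$$Z(\theta)=\frac sn\sum_k\xi_k\big(g_k-g_k'(\theta)\big),\qquad Y=\sup_\Theta\|Z(\theta)\|,\qquad X=\sup_\Theta\big\{(\theta-\theta^\star)^\top Z(\theta)-\tfrac12\mathcal D(\theta)\big\}.$$

If the rebate is omitted, delete $g_k'$ from $Z$. Put $\chi=s^2d/n$.

**Lemma 3.** *With or without the rebate, $\mathbb EY^2\lesssim G^2L\chi$ and $\mathbb EX\lesssim\kappa L\chi/\nu$. Without it, $\mathbb EX\lesssim\chi/\nu$. With it,*

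$$\mathbb EX\lesssim\chi\log(e/\nu)+\frac{\kappa^3L^2\chi^2}{\nu^3\Delta^2},$$

*and $\log(e/\nu)$ can be replaced by $1$ if there are no ties.*

*Proof.* **Global bounds.** The vector $Z(\theta)$ depends on $\theta$ only through the greedy choices on the log. These are determined by the signs of at most $n(N+1)^2$ affine functions of $d$ variables. Hence there are at most $(2n(N+1)^2+1)^d=e^{O(dL)}$ patterns.

For each pattern, $\|Z\|$ has mean at most $2Gs/\sqrt n$ and is $2Gs/\sqrt n$-Lipschitz in $\xi$. Gaussian concentration and a union bound give $(\mathbb EY^4)^{1/2}\lesssim G^2L\chi$. By (7),

$$v^\top Z(\theta)-\tfrac12\mathcal D(\theta)\le\|v\|Y-\frac{\nu\lambda}8\|v\|^2\le\frac{2Y^2}{\nu\lambda}.\tag{9}$$

This proves the first two claims.

Without the rebate, $Z$ does not depend on $\theta$, and (7) gives $X\le2Z^\top\Sigma^+Z/\nu$. On $\mathcal G$ we have $\mathbb E[Z^\top\Sigma^+Z]\le5\chi/4$, which proves the third claim.

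**Large errors.** Now include the rebate. If $\|v\|\ge\Delta/(2G)$, the middle expression in (9) is positive only when $Y>\nu\lambda\Delta/(16G)$. It is therefore at most $512G^2Y^4/(\nu^3\lambda^3\Delta^2)$. The expectation of this bound gives the second term.

**Small errors.** If $\|v\|<\Delta/(2G)$, every maximizer of $f_\theta(o_{k+1},\cdot)$ belongs to the set $\mathcal C_k^\star$ of maximizers of $f_{\theta^\star}(o_{k+1},\cdot)$. Consequently

$$w_k=g_k'(\theta)^\top v=\Gamma_k\max_{c\in\mathcal C^\star_k}g(o_{k+1},c)^\top v .$$

For every $v\in\operatorname{range}\Sigma$, define

$$a_k(v)=e_k(v)-\Gamma_k\max_{c\in\mathcal C_k^\star}g(o_{k+1},c)^\top v.$$

For small errors, $a(v)=e(v)-w$ and $v^\top Z(\theta)=\frac sn\sum_k\xi_ka_k(v)$. The map $a$ is positively homogeneous. As in (8), it is $3$-Lipschitz from $\|\cdot\|_\Sigma$ to $\|\cdot\|_n$. Set

$$\mathcal K=\{v:\|a(v)\|_n^2+\nu\|v\|_\Sigma^2\le1\},\qquad S=\sup_{v\in\mathcal K}\frac1{\sqrt n}\sum_k\xi_ka_k(v)\ge0.$$

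Homogeneity and (7) give

$$v^\top Z(\theta)\le\frac{2sS}{\sqrt n}\sqrt{\mathcal D(\theta)}\le\tfrac12\mathcal D(\theta)+\frac{2s^2S^2}n .$$

The set $a(\mathcal K)$ lies in the unit ball of $\|\cdot\|_n$, and $\mathcal K$ lies in a $d$-dimensional $\Sigma$-ball of radius $\nu^{-1/2}$. So for $t\le1$, the set $a(\mathcal K)$ has a $t$-net of size $(C/(t\sqrt\nu))^d$. Dudley's entropy bound [22] gives

$$\mathbb ES\lesssim\int_0^1\sqrt{d\log\frac C{t\sqrt\nu}}\,dt\lesssim\sqrt{d\log(e/\nu)}.$$

Since $S$ is $1$-Lipschitz in $\xi$, its variance is at most $1$. Thus $\mathbb ES^2\lesssim d\log(e/\nu)$.

Without ties, $a$ is linear. Then $a(\mathcal K)$ lies in the unit ball of a subspace of dimension at most $d$, and $\mathbb ES^2\le d$. ∎

### A.4 One stage

Call a run *ideal* if each receiver in Lemma 1 is always given the sender's output. In an ideal run, the $\xi_k$ of each stage are independent standard Gaussians, given the log and the earlier stages.

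**Lemma 4.** *If $c_1$ is small enough, an ideal stage takes the error $\bar v=\bar\theta-\theta^\star$ to an error $\bar v^+$ with*

$$\mathbb E\|\bar v^+\|_\Sigma^2\le\tfrac18\|\bar v\|_\Sigma^2+C\Big(\frac{U^2}{\nu^2}+\frac{\mathbb EX}\nu+\chi\Big).$$

*Proof.* Put $v_t=\vartheta_t-\theta^\star$. By H5, $\theta^\star=\Pi_\Theta(\theta^\star+\eta h)$, so

$$\|v_{t+1}\|\le\|v_t+\eta(H_t-h)\|.$$

Let $r_t$ be the rounding error. It is conditionally centered, and $r_t^2\le\sigma^2/T^2\le\chi$. Then

$$H_t-h=g_I\big(\delta_I(\vartheta_t)-\delta_I(\bar\theta)+r_t\big)+\mathbb E_n\big[g_k(\delta_k(\bar\theta)-\delta_k(\theta^\star))\big]+(\hat h-h)+Z(\vartheta_t).$$

Let $\mathbb E_t$ average over the current index and rounding. By the definition of $X$ and (7),

$$v_t^\top\mathbb E_t(H_t-h)\le U\|v_t\|_\Sigma-\tfrac12\mathcal D(\vartheta_t)+X\le-\frac\nu{16}\|v_t\|_\Sigma^2+\frac{4U^2}\nu+X.$$

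By (8), for a universal $C'$,

$$\mathbb E_t\|H_t-h\|^2\le C'G^2\big(\|v_t\|_\Sigma^2+\|\bar v\|_\Sigma^2+U^2+\chi\big)+C'Y^2 .$$

Choose $c_1$ so that $C'\eta G^2\le\nu/256$. Expand the square, sum over $t<M$ and divide by $\eta M$. Lemma 3 gives $\eta\,\mathbb EY^2\lesssim\nu\chi$, so

$$\frac\nu{16M}\sum_{t<M}\mathbb E\|v_t\|_\Sigma^2\le\Big(\frac1{\eta M\lambda}+\frac\nu{256}\Big)\|\bar v\|_\Sigma^2+C\Big(\frac{U^2}\nu+\mathbb EX+\nu\chi\Big).$$

The coefficient of $\|\bar v\|_\Sigma^2$ is at most $\nu/128$. Convexity of $\|\cdot\|_\Sigma^2$ finishes the proof. ∎

### A.5 Error and cost

**Exceptional events.** By H1 and (4), the log can be coupled with a stationary log, with failure probability at most $\epsilon$. The event $\mathcal G^c$ has probability at most $\epsilon$, and so does the event that some agreement fails. Outside these three events, the actual run coincides with an ideal run on a stationary log in $\mathcal G$.

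On $\Theta$ we always have $\|\theta-\theta^\star\|_\Sigma\le2V$ and $|\delta_k(\theta)|\le5V$. The exceptional events therefore add $O(V^2\epsilon)=O(\sigma^2/T)$ to the mean square of either quantity.

**Error.** Fix a log in $\mathcal G$. Let $A_j$ be the mean squared $\Sigma$-error of the ideal run after stage $j$, and let $A_{J+1}\le V^2$ be the initial error. Put $\chi_j=2^jC_1\sigma^2d/B$, and let $X_j$ be the value of $X$ at stage $j$. Iterating Lemma 4 gives

$$A_j\lesssim8^{j-J-1}V^2+\frac{U^2}{\nu^2}+\sum_{i=j}^J8^{j-i}\Big(\frac{\mathbb EX_i}\nu+\chi_i\Big).\tag{10}$$

Take $j=0$ and apply Lemma 3. The resulting series $\sum_i8^{-i}2^i$ and $\sum_i8^{-i}4^i$ converge. In cases (a) and (b), the condition on $B$ gives $\kappa^3L^2\chi_0/(\nu^3\Delta^2)\le C_1$. Also $8^{-J}V^2\le\sigma^2/T\le\sigma^2/B$. So in all three cases

$$A_0\lesssim\frac{U^2}{\nu^2}+\frac{\Lambda\sigma^2d}{\nu B}.$$

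Average over the log using Lemma 2, and add the exceptional events:

$$\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2\lesssim\frac{\Psi+t_{\rm mix}d\,\varepsilon_\star^2}{\nu^2T}+\frac{\Lambda\sigma^2d}{\nu B}.$$

The triangle inequality gives

$$\|Q(\cdot;\hat\theta)-Q^\star_{\rm lat}\|_\mu^2\le\big(\varepsilon_\star+\varepsilon_0+\|\hat\theta-\theta^\star\|_\Sigma\big)^2\le\tfrac54\varepsilon_\star^2+10\varepsilon_0^2+10\|\hat\theta-\theta^\star\|_\Sigma^2 .$$

For large $C_0$, condition (4) makes the contribution of the $t_{\rm mix}$ term at most $\varepsilon_\star^2/4$. This proves (5).

**Cost.** In this paragraph the hidden constants do not depend on $C_1$. Each replay message has magnitude at most $2V$ before rounding, so it takes $O(L)$ bits. By Lemma 1, stage $j$ costs

$$O\Big(\frac n{s_j^2}\,\mathbb E\|\delta(\bar\theta)\|_n^2+N^2L+ML\Big).$$

Lemma 2 and (4) give $\mathbb EU^2/\nu^2\lesssim\sigma^2$. Apply (10) to $A_{j+1}$ with the bound $\mathbb EX_i\lesssim\kappa L\chi_i/\nu$. Together with (8) and the exceptional events, this yields

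$$\mathbb E\|\delta(\bar\theta)\|_n^2\lesssim\sigma^2+8^{j-J}V^2+\frac{\kappa L\chi_j}{\nu^2}.$$

Now sum over $j$, using $2^{-J}V^2\le\sigma^2$, $J\lesssim L$ and $M\lesssim\kappa L/\nu^2$. The total cost is

$$O\Big(\frac B{C_1}+\Big(N^2+\frac{\kappa d}{\nu^2}\Big)L^3\Big).$$

Choosing $C_1$ and then $C_0$ large makes this at most $B$. ∎

## Appendix B. Proof of Theorem 2

**The instances.** Put

$$q=d/2,\quad \gamma=1-\nu,\quad a=\frac\sigma{\sqrt{2\nu}},\quad n_0=\min\{\nu T,B\},\quad \zeta^2=\frac q{8n_0}.$$

Instances are indexed by $\rho\in\{\pm\zeta\}^q$. All durations equal one, and the run starts at the beginning of an episode.

An episode draws a context $K\in[q]$, a sign $S$ and a starting agent in $\{1,2\}$, uniformly and independently. Agents 1 and 2 observe $(K,S)$ and a flag, which is initially down.

- With the flag down, the active agent must hand off to the other one. The flag then rises with probability $\nu$.
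- With the flag up, it must hand off to agent 3. That agent observes only a sign $S'$ with $\mathbb E[S'\mid K,S]=\rho_KS$.
- Agent 3 stops and receives $aS'$. All other rewards are zero.

By (2), the value is $\gamma a\rho_KS$ with the flag up. With the flag down it is $r$ times this, where $r=(1-\nu)/(2-\nu)\ge1/3$.

Give agent $i\in\{1,2\}$ a linear network with feature $S\mathbf e_{i,K}$ when the flag is up and $rS\mathbf e_{i,K}$ when it is down. Give agent 3 the fixed function $aS'$. With $\theta^0=0$ and $\omega=a\sqrt d$, the target is represented exactly. So H2 and H5 hold with $G=1$ and $\varepsilon_\star=\varepsilon_0=0$.

The down states have stationary mass $1/(1+2\nu)\ge1/2$, and the up states have mass at most $\nu$. Thus $\Sigma=\lambda I_d$ with $\lambda\ge1/(18d)$.

Every state has one admissible choice, so stationarity gives H4. The conditional second moment of the TD error is at most $\nu a^2$ with the flag down, at most $a^2$ with it up, and zero for agent 3. Its mean is at most $2\nu a^2=\sigma^2$.

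Episode lengths are $2+\mathrm{Geom}(\nu)$. From any state, the second restart falls at each time in a fixed interval of length $\lceil1/\nu\rceil$, located at $O(1/\nu)$, with probability at least $c\nu$. Two copies therefore couple with constant probability in $O(1/\nu)$ steps, which gives H1.

**Information.** Let $\rho$ be uniform. Merge agents 1 and 2 into one party. Let $\mathcal V$ consist of their logs, the transcript, the schedule of agents and flags, and all protocol randomness. Write $P_\rho$ for its law, and $P_0$ for its law when $\rho=0$. Then

$$I(\rho;\mathcal V)\le\mathbb E_\rho\,\mathrm{KL}(P_\rho\|P_0).$$

Each draw of $S'$ adds at most $\zeta^2$ to the divergence between the complete trajectories, and the expected number of draws is at most $\nu T$. By data processing, $\mathrm{KL}(P_\rho\|P_0)\le\zeta^2\nu T$.

We also use the following result [13, inequality (10), from Theorems 4 and 5]. *Let two parties hold strings $\mathbf S,\mathbf S'$ formed from i.i.d. pairs of uniform signs with correlation $\zeta$, and let $\Pi$ be the transcript of any interactive protocol. Then the divergence of the law of $(\mathbf S,\Pi)$ from its law under correlation zero is at most $\zeta^2I(\Pi;\mathbf S,\mathbf S')$.*

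To apply it, condition on the schedule, the contexts and the protocol randomness, whose joint law does not depend on $\rho$. Complete the last episode with an unused $S'$ if necessary. For fixed $\rho$, multiply each $S$ by $\operatorname{sign}\rho_K$. This relabeling makes the pairs i.i.d. with correlation $\zeta$ under $\rho$, and independent under $0$. The conditional entropy of the transcript is at most its expected length. Hence $\mathrm{KL}(P_\rho\|P_0)\le\zeta^2B$.

Combining the two bounds gives $I(\rho;\mathcal V)\le\zeta^2n_0=q/8$.

**Estimation.** The coordinates of $\rho$ are independent, so $\sum_jI(\rho_j;\mathcal V)\le q/8$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\rho_j\mid\mathcal V]\big)^2\le2\zeta^2I(\rho_j;\mathcal V).$$

The expected posterior variance, averaged over $j$, is therefore at least $3\zeta^2/4$.

The estimates of agents 1 and 2 are functions of $\mathcal V$. Their Bayes risk on the down states alone is at least

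$$\frac12\,r^2\gamma^2a^2\cdot\frac34\zeta^2\ \ge\ \frac{c'\sigma^2d}{\nu\min\{\nu T,B\}}$$

for a universal $c'>0$. Some instance has at least this risk, which proves (6). ∎
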